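# One Shared Component: A Short Proof of the FedGame Robustness Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

FedGame (Jia et al., NeurIPS 2023) defends federated learning against backdoor attacks by weighting each client with a genuine score. Its main theorem bounds the distance between the global models trained with and without attacks. The original proof treats poisoned data and changed scores separately, and carries the poisoning error through a squared-norm expansion. We give a short, self-contained proof that handles both effects with one observation: at the same model, the attacked and clean aggregated gradients share a component of total weight $1/(1+r)$, where $r$ is the total poisoning ratio. Cancelling this component leaves an ordinary gradient step and one bounded error. The argument proves the full theorem under fewer hypotheses, with a smaller bound whose leading constant is optimal as $r\to0$.

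## 1 Introduction

In federated learning (FL) [1], a server trains a global model by repeatedly aggregating updates from clients. An attacker who controls some clients can plant a backdoor by adding mislabeled, trigger-embedded examples to their data. Jia et al. [2] proposed FedGame, in which the server scores the clients and averages their updates according to those scores. Their main theorem [2, Theorem 5.4] says that, for smooth and strongly convex losses, the attacked model ends up close to the model trained without attacks.

The two training runs differ in their current models, their data, and their aggregation weights. The original proof [2, Appendix B, Equations 12–64] compares gradients that differ in both the model and the data. It therefore needs perturbed versions of strong convexity and smoothness, and it must track their error terms through the rest of the calculation. The weights require a further estimate.

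In this work, we group the data with the weights. Poisoning dilutes a client's clean gradient by a factor of at most $1+r$. By hypothesis, the attack inflates that client's weight by at most the same factor. As a result, one vector is a common part of both aggregates, and it cancels when they are subtracted. Our contributions are the following:

- We prove the FedGame guarantee with one cancellation, one expansion of a square, and a geometric series. No lemma of [2] or other outside result is used.
- We remove three of its hypotheses and enlarge the range of learning rates. On the original range, our asymptotic bound is at most $4rM/\mu$, where $M$ bounds the gradients and $\mu$ is the strong convexity parameter.
- We give an example that satisfies all the original hypotheses and matches our bound up to a factor tending to $1$ as $r\to0$.

## 2 Related Work

**Robustness Guarantees in FL.** CRFL [3] certifies predictions under bounded backdoors, and FedRecover [4] bounds the distance between a recovered model and a retrained one. Wehbi et al. [5] study another minimax defense and analyze its equilibrium. Peng et al. [6] analyze mean aggregation under label poisoning. Zheng et al. [7] treat a loss-weighted mean under label poisoning as inexact gradient descent. For the FedGame guarantee itself, the only earlier proof we know is the one in [2].

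**Stability of Gradient Descent.** The contraction estimate we use is classical. It goes back to Zarantonello [8]; see also [9]. Comparing two runs through a contraction plus a bounded error is the method of Hardt, Recht, and Singer [10], applied to full gradients in [11]. These works are the closest to ours in technique, and recent instances include [12] and [13, Theorem 1]. The method leaves the per-round error to be bounded in each application. A routine application to FedGame would estimate poisoning and reweighting separately, and then absorb the poisoning error into the square root in the target bound.

We replace those steps with a single cancellation. Removing the common mass of two mixtures is the standard idea behind the coupling inequality [14]. What we add is the choice of a common part that accounts for poisoning and reweighting together.

## 3 Background and Threat Model

We use the training dynamics analyzed in [2, Section 5 and Equation 31]. Each client computes one full gradient per round, and the local learning rate is absorbed into the global rate $\eta>0$. All norms are Euclidean.

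**Federated Learning.** Each client $i$ in a finite set $\mathcal S$ holds a clean dataset $\mathcal D_i$. For a loss $\ell$, its clean gradient is

$$h_i(\Theta)=\frac1{|\mathcal D_i|}\sum_{\mathbf z\in\mathcal D_i}\nabla\ell(\mathbf z;\Theta).$$

Let $\beta_i^t\ge0$, with $\sum_i\beta_i^t=1$, be the normalized genuine scores in round $t$ without attacks. The clean model evolves by

$$\Theta_c^{t+1}=\Theta_c^t-\eta H^t(\Theta_c^t),\qquad H^t(\Theta)=\sum_{i\in\mathcal S}\beta_i^t h_i(\Theta). \tag{1}$$

In the function $H^t$, the weights are fixed at the values they take in the clean run.

**Threat Model.** In round $t$, client $i$ augments its dataset with $r_i^t|\mathcal D_i|$ backdoored examples, where $r_i^t\ge0$, and $r_i^t=0$ for benign clients. Let $b_i^t$ be the average gradient of the added examples at the attacked model $\Theta^t$, with $b_i^t=0$ if there are none. Let $\alpha_i^t\ge0$, with $\sum_i\alpha_i^t=1$, be the normalized genuine scores under attack. The attacked model evolves by

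$$\Theta^{t+1}=\Theta^t-\eta G^t,\qquad G^t=\sum_{i\in\mathcal S}\alpha_i^t\,\frac{h_i(\Theta^t)+r_i^t b_i^t}{1+r_i^t}. \tag{2}$$

The added examples, the ratios, and the scores may depend on the entire history. As in [2], we write

$$r^t=\sum_{i\in\mathcal S}r_i^t,\qquad \gamma^t=\sum_{i\in\mathcal S}\alpha_i^t r_i^tM,$$

where $M$ is the gradient bound in Assumption 5.2 below.

## 4 Methodology

**Overview.** We compare $G^t$ with $H^t(\Theta^t)$, the clean aggregate evaluated at the attacked model. The vector $h_i(\Theta^t)$ has coefficient $\alpha_i^t/(1+r_i^t)$ in the first and $\beta_i^t$ in the second. Jia et al. assume

$$(1-r^t)\beta_i^t\le\alpha_i^t\le(1+r^t)\beta_i^t. \tag{3}$$

Since $r_i^t\le r^t$, the upper inequality alone ensures that both coefficients are at least $\alpha_i^t/(1+r^t)$. These lower bounds are the weights of our shared component.

**Comparison with the Original Proof.** After the cancellation, strong convexity and smoothness are applied only to clean data with fixed weights. Table 1 lists the steps this removes.

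Table 1: Steps of the original proof and their counterparts here.

| Step in [2, Appendix B] | In our proof |
|---|---|
| Perturbed strong convexity (Equations 14–24) | Not needed |
| Perturbed smoothness (25–29) and a separate estimate for the weights (53) | One cancellation |
| Squared-norm expansion with poisoning errors (35–52) | One line, with no error terms |
| Two uses of $2x\le x^2+1$ (23, 47) and splitting a square root (57) | Not needed |
| Geometric series (58–64) | Retained |

## 5 Theoretical Analysis

Jia et al. take the model parameters to lie in a bounded space. Accordingly, we let $\Omega$ be a set containing both trajectories and impose their two assumptions on $\Omega$. Some restriction of this kind is necessary, because the assumptions cannot both hold on all of $\mathbb R^d$ [15]. Our proof uses no other property of $\Omega$.

**Assumption 5.1.** There are constants $0<\mu\le L$ such that, for every example $\mathbf z$ and all $\Theta,\Theta'\in\Omega$,

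$$(\nabla\ell(\mathbf z;\Theta)-\nabla\ell(\mathbf z;\Theta'))^T(\Theta-\Theta')\ge\mu\|\Theta-\Theta'\|^2,$$

$$\|\nabla\ell(\mathbf z;\Theta)-\nabla\ell(\mathbf z;\Theta')\|\le L\|\Theta-\Theta'\|.$$

**Assumption 5.2.** Every example $\mathbf z$, clean or backdoored, satisfies $\|\nabla\ell(\mathbf z;\Theta)\|\le M$ for all $\Theta\in\Omega$.

Requiring $\mu\le L$ loses nothing. It follows from the two inequalities if $\Omega$ has at least two points, and otherwise the two runs coincide. We may therefore define the real number

$$\rho=\sqrt{1-2\eta\mu+\eta^2L^2}.$$

The next two results imply the results with the same numbers in [2].

**Lemma 5.3** (One Communication Round). *Under Assumptions 5.1 and 5.2, if $\alpha_i^t\le(1+r^t)\beta_i^t$ for every $i\in\mathcal S$, then*

$$\|\Theta^{t+1}-\Theta_c^{t+1}\|\le\rho\,\|\Theta^t-\Theta_c^t\|+\frac{2\eta r^tM}{1+r^t}. \tag{4}$$

*Proof sketch.* Removing the shared component leaves weight $r^t/(1+r^t)$ in each aggregate, which gives the second term. The clean gradient step gives the first. Appendix A.1 has the complete proof. □

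Summing over rounds gives the guarantee.

**Theorem 5.4** (Robustness Guarantee). *Under Assumptions 5.1 and 5.2, let $\alpha_i^t\le(1+r^t)\beta_i^t$ and $r^t\le r$ for all $i$ and $t$. If $0<\eta<2\mu/L^2$, then $\rho<1$ and, for every $t\ge0$,*

$$\|\Theta^t-\Theta_c^t\|\le\rho^t\|\Theta^0-\Theta_c^0\|+\frac{2\eta rM}{(1+r)(1-\rho)}. \tag{5}$$

*In particular, if $\gamma^t\le\gamma$ for all $t$, $\mu>2\gamma$, and $0<\eta<\frac{\mu-2\gamma}{L^2+2L\gamma}$, then*

$$\limsup_{t\to\infty}\|\Theta^t-\Theta_c^t\|\le\frac{\sqrt{2\eta\gamma(1+\eta L+2\eta\gamma)}+2\eta rM}{1-\sqrt{1-\eta\mu+2\eta\gamma+\eta^2L^2+2\eta^2L\gamma}}. \tag{6}$$

*Proof sketch.* Equation 5 follows from Equation 4 by a geometric series. The fraction in Equation 5 has a numerator no larger, and a denominator no smaller, than the one in Equation 6. Appendix A.2 has the complete proof. □

Equation 6 is the guarantee of Jia et al., with their constants and their full range of learning rates. When the runs start from the same model, Equation 5 shows that this bound holds in every round. Equation 5 does not need the lower inequality in Equation 3, the bound on $\gamma^t$, or the condition $\mu>2\gamma$.

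The new bound also behaves better at small learning rates. The original range lies within $\eta\le\mu/L^2$, where $1-\rho\ge(1-\rho^2)/2\ge\eta\mu/2$. Hence

$$\limsup_{t\to\infty}\|\Theta^t-\Theta_c^t\|\le\frac{4rM}{(1+r)\mu}.$$

For fixed $\gamma>0$, the right-hand side of Equation 6 instead grows like $\eta^{-1/2}$ as $\eta\to0$.

## 6 An Example

This section is not needed for the proof. It shows that the hypotheses can be met and that Equation 5 is nearly attained.

**Setup.** Let $\Theta\in\mathbb R$ and $\ell(\mathbf z;\Theta)=\frac12(\Theta-y)^2$, where $y\in\{-1,1\}$ is the label of $\mathbf z$. Then $\mu=L=1$. Fix a rational $r\in(0,1)$ and put $m=2r/(1+r)$.

Client 1 holds examples labeled $-1$ and adds a fraction $r$ of examples labeled $1$. Client 2 is benign and holds examples labeled $1$. In every round, prescribe the weights

$$\beta^t=\left(\tfrac12,\tfrac12\right),\qquad\alpha^t=\left(\tfrac{1-r}2,\tfrac{1+r}2\right),$$

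which satisfy Equation 3. Start both runs at $0$ and take $0<\eta<1/3$.

**Results.** Equations 1 and 2 give $H^t(\Theta)=\Theta$ and $G^t=\Theta^t-m$. Thus $\Theta_c^t=0$ and $\Theta^t=m(1-(1-\eta)^t)$. Both assumptions hold on $\Omega=[0,m]$ with $M=1+m$. Moreover, $2\gamma^t=r(1-r)(1+m)\le1/2$, so the conditions of Equation 6 hold as well.

The distance between the runs tends to $m$. Since $\rho=1-\eta$, the bound in Equation 5 equals $m(1+m)$. The ratio of the two tends to $1$ as $r\to0$. Under the stated hypotheses, the factor $2$ in Equation 5 therefore cannot be replaced by a smaller constant.

## 7 Conclusion and Future Work

The FedGame guarantee follows from the overlap between the attacked and clean aggregates, together with the usual contraction of a gradient step. Using the overlap shortens the proof, weakens the hypotheses, and improves the bound.

Like the original theorem, ours assumes a relation between the attacked and clean scores, and it concerns one gradient step per round. Deriving that relation from FedGame's scoring rule and allowing several local steps are natural next questions.

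## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*, 2017.

[2] J. Jia, Z. Yuan, D. Sahabandu, L. Niu, A. Rajabi, B. Ramasubramanian, B. Li, and R. Poovendran. FedGame: A game-theoretic defense against backdoor attacks in federated learning. In *NeurIPS*, 2023.

[3] C. Xie, M. Chen, P.-Y. Chen, and B. Li. CRFL: Certifiably robust federated learning against backdoor attacks. In *ICML*, 2021.

[4] X. Cao, J. Jia, Z. Zhang, and N. Z. Gong. FedRecover: Recovering from poisoning attacks in federated learning using historical information. In *IEEE Symposium on Security and Privacy*, 2023.

[5] O. Wehbi, S. Arisdakessian, O. Abdel Wahab, A. Avila, A. Mourad, and H. Otrok. Mitigating backdoor attacks in federated learning using PPA and MiniMax game theory. arXiv:2603.28652.

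[6] J. Peng, W. Li, S. Vlaski, and Q. Ling. Mean aggregator is more robust than robust aggregators under label poisoning attacks on distributed heterogeneous data. arXiv:2404.13647.

[7] H. Zheng, J. Zhang, and Y. Liu. FairMean: Promoting fairness in distributed learning under label poisoning attacks. arXiv:2609.26377.

[8] E. H. Zarantonello. Solving functional equations by contractive averaging. Technical Report 160, Mathematics Research Center, University of Wisconsin, 1960.

[9] E. K. Ryu and S. Boyd. A primer on monotone operator methods. *Applied and Computational Mathematics*, 15(1):3–43, 2016.

[10] M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. In *ICML*, 2016.

[11] Z. Charles and D. Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. arXiv:1710.08402.

[12] A. Watkins and R. Arora. Differential privacy of gradient descent on perturbed objectives. arXiv:2610.02716.

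[13] A. Sharma, K. Parewa, and S. Kumar. Mechanized verification of Byzantine-resilient gradient aggregation in federated learning. arXiv:2612.46395.

[14] T. Lindvall. *Lectures on the Coupling Method*. Wiley, 1992.

[15] L. M. Nguyen, P. H. Nguyen, M. van Dijk, P. Richtárik, K. Scheinberg, and M. Takáč. SGD and Hogwild! convergence without the bounded gradients assumption. In *ICML*, 2018.

## A Complete Proofs

### A.1 Proof of Lemma 5.3

By Equations 1 and 2, both $G^t$ and $H^t(\Theta^t)$ are convex combinations of the vectors $h_i(\Theta^t)$ and $b_i^t$. These vectors have norm at most $M$ by Assumption 5.2. In both combinations, the coefficient of $h_i(\Theta^t)$ is at least $\alpha_i^t/(1+r^t)$, because $r_i^t\le r^t$ and $\alpha_i^t\le(1+r^t)\beta_i^t$.

Subtracting $\sum_i\alpha_i^th_i(\Theta^t)/(1+r^t)$ from either combination thus leaves nonnegative coefficients with sum $1-\frac1{1+r^t}=\frac{r^t}{1+r^t}$. Hence

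$$\|G^t-H^t(\Theta^t)\|\le\frac{2r^tM}{1+r^t}. \tag{7}$$

Put $u=\Theta^t-\Theta_c^t$ and $v=H^t(\Theta^t)-H^t(\Theta_c^t)$. Averaging Assumption 5.1 over the clean examples gives $u^Tv\ge\mu\|u\|^2$ and $\|v\|\le L\|u\|$, so

$$\|u-\eta v\|^2=\|u\|^2-2\eta\,u^Tv+\eta^2\|v\|^2\le\rho^2\|u\|^2. \tag{8}$$

Finally,

$$\Theta^{t+1}-\Theta_c^{t+1}=(u-\eta v)-\eta\big(G^t-H^t(\Theta^t)\big).$$

The triangle inequality with Equations 7 and 8 gives Equation 4. □

### A.2 Proof of Theorem 5.4

The condition $0<\eta<2\mu/L^2$ gives $\rho<1$. Since $\frac{r^t}{1+r^t}\le\frac r{1+r}$ and $\sum_{k\ge0}\rho^k=\frac1{1-\rho}$, iterating Equation 4 gives Equation 5.

For Equation 6, let $A$ be the square root in its denominator. Since $\gamma\ge0$ and $\eta(L^2+2L\gamma)<\mu-2\gamma$,

$$\rho^2\le 1-\eta(\mu-2\gamma)+\eta^2(L^2+2L\gamma)=A^2<1.$$

In particular, $\eta<2\mu/L^2$, so Equation 5 applies and yields

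$$\limsup_{t\to\infty}\|\Theta^t-\Theta_c^t\|\le\frac{2\eta rM}{1-A}.$$

This is at most the right-hand side of Equation 6. □
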